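# Nearly Optimal Global Convergence Rate of the Restarted Lanczos Method with a Dynamic Restart Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The restarted Lanczos method with exact shifts converges to the $k$ largest eigenpairs of a symmetric matrix if the starting vector is orthogonal to none of the wanted eigenvectors. This theorem of Aishima gives no rate. We show, in exact arithmetic and under the same assumption, that a small basis suffices to nearly attain the worst-case rate of the *unrestarted* method, provided that the number of discarded Ritz vectors follows a capped ruler sequence $p,2p,p,3p,p,2p,p,\ldots$.

Let $\lambda_1>\dots>\lambda_n$ be the distinct eigenvalues, $\gamma=(\lambda_k-\lambda_{k+1})/(\lambda_k-\lambda_n)$, and $\kappa=(\lambda_1-\lambda_n)/\min\{\lambda_k-\lambda_{k+1},\lambda_{k+1}-\lambda_n\}$. For $0<\delta<1$, a suitable $p$ and a basis of $k+O(\delta^{-1}\log^2(k\kappa/\delta))$ vectors give an eigenvector error of at most an explicit prefactor times $((1-\sqrt\gamma)/(1+\sqrt\gamma))^{(1-\delta)\tau}$ after $\tau$ matrix-vector products. The bound holds from the first cycle on, and its exponent is optimal up to the factor $1-\delta$. The classical cycle-by-cycle estimate needs about $\gamma^{-1/2}$ vectors for an exponent of this order. For the largest eigenvalue we also prove a bound that involves no gap.

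## 1 Introduction

Consider the computation of the $k$ largest eigenvalues of a large symmetric matrix $A$, together with their eigenvectors. If $\gamma$ is the relative gap between the wanted and the unwanted eigenvalues, the worst-case error of the Lanczos method decreases like $e^{-2\sqrt\gamma\,\tau}$ for small $\gamma$, where $\tau$ is the number of matrix-vector products [12]. Since the basis grows with $\tau$, the method is restarted in practice. The usual restart keeps some Ritz vectors and discards the others [13, 15]. We ask how much of the rate must be lost in this way.

In this paper, we prove that almost nothing need be lost, even when the number of extra basis vectors is polylogarithmic. We use the ordinary restart with exact shifts, and let the number of retained Ritz vectors vary according to a schedule fixed in advance.

Earlier work on global convergence begins with Karush [8], who treated one eigenvalue. Sorensen [13] treated several, assuming that the off-diagonal entries of the Lanczos matrix stay away from zero. Aishima [1] removed that assumption. The theorems of Sorensen and Aishima are qualitative. Rates are known for a single cycle [9, 11, 17] and for fixed filter polynomials [4]. When the Chebyshev estimate for a cycle with $m$ basis vectors is iterated, the exponent per product is at most about $2m\gamma$. It reaches the order $\sqrt\gamma$ only if $m$ is at least of order $\gamma^{-1/2}$.

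The idea of changing the number of retained vectors is due to Stathopoulos, Saad and Wu [14], and was developed in [15, 16]. Their selection rules are heuristics supported by experiments. Casulli, Kressner and Shao [6] recently noted that the common implicit restarting strategies lack guarantees comparable to the unrestarted method. They obtain such a guarantee by replacing the restart with a rational compression, whose size grows with the required accuracy. Another alternative to exact shifts is to use Leja points [5].

Our main result, Theorem 3, adds a global error bound to the conclusion of Aishima's theorem, with no further assumption on the starting vector. For our schedule with suitable parameters, and with $\gamma,\kappa$ as in the abstract, we obtain the following.

- With $k+O(\delta^{-1}\log^2(k\kappa/\delta))$ basis vectors, the exponent is at least $1-\delta$ times the worst-case exponent of the unrestarted method.
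- With $k+O(\log(k\kappa))$ basis vectors, the exponent is at least $\gamma^{0.86}$.
- With $k+O(\log^2(k/\varepsilon))$ basis vectors, $\lambda_1$ is found to within $\varepsilon(\lambda_1-\lambda_n)$ after $O(\varepsilon^{-1/2}(\log(1/|c_1|)+k\log^5(k/\varepsilon)))$ products. Here $\varepsilon\le1/2$, and $c_1\ne0$ is the component of the unit starting vector in the top eigenspace.

These basis sizes do not depend on the order of $A$ or on the starting vector. The first two do not depend on the accuracy either.

The acceleration is proved for the schedule below, and is not asserted for a constant number of retained vectors. Unlike [6], we compare with the worst-case rate of the unrestarted method, not with its behavior on each matrix. Our absolute constants are large, and we make no claim about practical tuning.

One step of the proof adapts the switching argument that Andrievskii and Nazarov [3] introduced for Leja points. A ruler pattern also appears in the step sizes of Altschuler and Parrilo [2] for gradient descent. There the steps are prescribed, whereas here only the number of shifts is prescribed and the iteration determines their values.

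Section 2 states the algorithm, and Section 3 recalls the known theorems. Sections 4 and 5 estimate the residual. The main theorem is proved in Section 6, and the bound without a gap in Section 7.

**Notation and assumptions.** All arithmetic is exact. $A$ is a real symmetric $N\times N$ matrix with distinct eigenvalues $\lambda_1>\dots>\lambda_n$. The unit starting vector is $v=\sum_{i=1}^n c_ix_i$, where $x_i$ is a unit eigenvector for $\lambda_i$, and $X_j=[x_1,\dots,x_j]$. We write $\operatorname{ord}\ell$ for the exponent of $2$ in the integer $\ell$. The letter $C$ denotes absolute constants that may change from line to line. For $0<\sigma,\gamma<1$ we put

$$B_\sigma(\gamma)=\int_0^\gamma\frac{u^{\sigma-1}}{1-u}\,du=\sum_{i\ge0}\frac{\gamma^{\sigma+i}}{\sigma+i},\qquad\text{so that}\qquad B_{1/2}(\gamma)=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\ge2\sqrt\gamma. \tag{1}$$

## 2 Restarted Lanczos method

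The Lanczos process orthonormalizes $v,Av,\dots,A^{m-1}v$ to obtain a basis $V_m$ of the Krylov subspace $\mathcal K^m(A,v)$. The eigenvalues $\theta_1>\dots>\theta_m$ of $T_m=V_m^{\mathrm T}AV_m$ are the Ritz values. The Ritz vector for $\theta_j$ is a multiple of $\prod_{i\ne j}(A-\theta_iI)v$. Hence the first $k'$ Ritz vectors span

$$\mathcal K^{k'}\Big(A,\ \prod_{i>k'}(A-\theta_iI)v\Big). \tag{2}$$

A restart retains this subspace and extends it again. The discarded Ritz values are called the (exact) *shifts*.

**Algorithm 1** The restarted Lanczos method with the ruler schedule

Initialization: choose integers $p,J\ge1$, and set $m=k+pJ$ and $v^{(1)}=v$.

1. **for** $\ell=1,2,\dots$ **do**
2. &emsp;compute the Lanczos basis $V_m^{(\ell)}$ of $\mathcal K^m(A,v^{(\ell)})$, and stop if this subspace is invariant
3. &emsp;compute the eigenvalues $\theta_1^{(\ell)}>\dots>\theta_m^{(\ell)}$ of $T_m^{(\ell)}=V_m^{(\ell)\mathrm T}AV_m^{(\ell)}$
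4. &emsp;set $k_\ell=m-p\min\{1+\operatorname{ord}\ell,\ J\}$
5. &emsp;retain the first $k_\ell$ Ritz vectors, that is, set $v^{(\ell+1)}=\prod_{i>k_\ell}(A-\theta_i^{(\ell)}I)v^{(\ell)}$
6. **end for**

We call lines 2–3 *cycle $\ell$* and lines 4–5 *restart $\ell$*. The vectors $v^{(\ell)}$ are left unnormalized. We have $k\le k_\ell<m$, and the schedule has period $K=2^{J-1}$. For $J=1$ this is the algorithm of [1, 13] with constant $m$.

In the implementations of [13, 15], about $m$ vectors are stored and cycle $\ell+1$ costs $m-k_\ell$ products with $A$. The first $\ell$ cycles therefore cost

$$\tau_\ell=m+\sum_{i<\ell}(m-k_i)$$

products. Let $\mathcal U^{(\ell)}$ be the span of the first $k$ Ritz vectors of cycle $\ell$. Let $V_k^{(\ell)}$ consist of the first $k$ columns of $V_m^{(\ell)}$, and let $T_k^{(\ell)}$ be the leading $k\times k$ block of $T_m^{(\ell)}$.

**Remark 1.** The iteration takes place in $\operatorname{span}\{x_1,\dots,x_n\}$. By Cauchy interlacing on that space, every shift is at most $\lambda_{k+1}$. If the algorithm stops, the invariant subspace thus contains every $x_j$ with $j\le k$ and $c_j\ne0$. From now on we assume $n>m$ and consider only cycles in which the algorithm does not stop. ■

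## 3 Convergence analysis by Aishima and Knyazev

The theorem that we strengthen is the following.

**Theorem 1** ([1, Theorem 3]). *Suppose that every restart retains $k$ Ritz vectors, the basis sizes $m_\ell\ge k+1$ being arbitrary. If $c_1,\dots,c_k\ne0$, then, up to the signs of the columns,*

$$\lim_{\ell\to\infty}V_k^{(\ell)}=X_k,\qquad\lim_{\ell\to\infty}T_k^{(\ell)}=\operatorname{diag}(\lambda_1,\dots,\lambda_k). \tag{3}$$

■

The classical quantitative estimate compares one cycle with a Chebyshev filter. See [11, 17] for refinements.

**Theorem 2** ([9, §1.4]). *Suppose that every restart retains one Ritz vector, and let $\gamma=(\lambda_1-\lambda_2)/(\lambda_1-\lambda_n)$. Once $\theta_1^{(\ell)}>\lambda_2$, each further cycle divides $(\lambda_1-\theta_1^{(\ell)})/(\theta_1^{(\ell)}-\lambda_2)$ by at least $\cosh^2((m-1)B_{1/2}(\gamma))$.* ■

Since $\log\cosh y\le y^2/2$, the resulting exponent per product for the eigenvector error is at most $(m-1)B_{1/2}(\gamma)^2/2\approx2(m-1)\gamma$. To do better with a small basis, we estimate a whole period of the schedule at once.

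## 4 Convergence properties of the dynamic restart

The method is invariant under increasing affine changes of $A$. In Sections 4 and 5, and in the proofs of Theorems 3 and 4, we therefore take $\lambda_n=0$ and $\lambda_1=1$.

For a function $f(z)$ put $\langle f\rangle_\ell=v^{(\ell)\mathrm T}f(A)v^{(\ell)}$ and $\|f\|_\ell=\langle f^2\rangle_\ell^{1/2}$. Define

$$q_\ell=\prod_{j\le k_\ell}(z-\theta_j^{(\ell)}),\qquad\psi_\ell=\prod_{j>k_\ell}(z-\theta_j^{(\ell)}),\qquad\pi_\ell=q_\ell\psi_\ell,\qquad P_{s,t}=\psi_s\cdots\psi_{t-1}.$$

Then $v^{(t)}=P_{s,t}(A)v^{(s)}$. The quantity to be estimated is the unnormalized residual

$$r_\ell=\|\pi_\ell\|_\ell=\|q_\ell\|_{\ell+1}>0.$$

We use three classical facts [7]. The Ritz values are simple and lie in $(0,1)$. We have $\langle\pi_\ell f\rangle_\ell=0$ if $\deg f<m$. Finally, there are weights $w_j^{(\ell)}>0$ such that

$$\langle f\rangle_\ell=\sum_{j=1}^mw_j^{(\ell)}f(\theta_j^{(\ell)})\qquad(\deg f\le2m-1). \tag{4}$$

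**Lemma 1.** *Let $f$ be a real polynomial and $x$ a real number.*

*(a) $\theta_j^{(\ell+1)}\ge\theta_j^{(\ell)}$ for $j\le k_\ell$.*

*(b) If $f$ is monic and $\deg f\le m$, then $r_\ell\le\|f\|_\ell$. In particular, $r_{\ell+1}\le r_\ell\le1$.*

*(c) If $\deg f<m$ and $|x-\theta_j^{(\ell)}|\ge\Delta>0$ for all $j$, then $|f(x)|\le\sqrt m\,\Delta^{-1}\|f\|_\ell\,|\pi_\ell(x)|/r_\ell$.*

*(d) If $\deg f<k_\ell$ and $x$ exceeds all shifts of restart $\ell$, then $\langle(x-z)f^2\rangle_{\ell+1}\le\psi_\ell(x)^2\langle(x-z)f^2\rangle_\ell$.*

*Proof.* Part (a) follows from the Courant-Fischer theorem. For (b), $\pi_\ell$ has the least norm among monic polynomials of degree $m$, and multiplication by $z$ does not increase the norm. Then take $f=q_\ell$ in cycle $\ell+1$ and $f=1$ in cycle 1.

For (c), drop the index $\ell$ and write $f(x)=\pi(x)\sum_jf(\theta_j)/((x-\theta_j)\pi'(\theta_j))$. By (4) and (b), $w_j\pi'(\theta_j)^2=\|\pi/(z-\theta_j)\|^2\ge r^2$. The Cauchy-Schwarz inequality gives the claim.

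For (d), the polynomial $(x-z)(\psi_\ell(z)^2-\psi_\ell(x)^2)f(z)^2$ has degree at most $2m-1$. It is nonpositive at each shift. It is also nonpositive at each retained Ritz value, because $\psi_\ell^2$ increases to the right of its zeros. Now apply (4). □

We turn to the first period of the schedule. For $\ell\le K$ put $\ell^+=\ell+2^{\operatorname{ord}\ell}$. Then $\operatorname{ord}\ell^+>\operatorname{ord}\ell$, while $\operatorname{ord}i<\operatorname{ord}\ell$ for $\ell<i<\ell^+$. Hence

$$k_i>k_\ell\quad(\ell<i<\ell^+),\qquad\qquad k_{\ell^+}\le k_\ell-p\quad\text{if }\ell^+\le K. \tag{5}$$

Fix a number $M\ge4mK$, so that $M\ge8$, and put

$$\eta=M^{-60},\qquad\Delta=\eta/(4M).$$

Cycles $1,\dots,K+1$ have at most $M$ Ritz values in total.

The next three lemmas compare $r_t/r_s$ with the size of $P_{s,t}$: first above the shifts, then at special points between Ritz values, and finally almost everywhere in $(0,1)$. The first two lose only a factor $M^{CmJ}$, although a period contains $2^{J-1}$ restarts.

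**Lemma 2.** *Let $1\le s\le t\le K+1$. Suppose that $x\in[0,2]$ exceeds all shifts of restarts $s,\dots,t-1$, and has distance at least $\Delta$ from the Ritz values of cycles $s,\dots,t$. Then*

$$r_t\le M^{CmJ}\,r_s\,P_{s,t}(x).$$

*Proof.* For $s\le\ell\le t$ put $\rho_\ell=|\pi_\ell(x)|P_{s,\ell}(x)/r_\ell$. Lemma 1(c), applied to $q_\ell$ in cycle $\ell+1$, gives

$$\rho_\ell\le\sqrt m\,\Delta^{-1}\rho_{\ell+1}\qquad(s\le\ell<t). \tag{6}$$

Let $\phi_\ell$ be the monic polynomial whose zeros are the Ritz values of cycle $\ell$ above $x$. For $\ell<t$ these are retained. So $\phi_\ell$ divides $q_\ell$, and $\deg\phi_\ell$ is nondecreasing by Lemma 1(a). We claim that

$$\rho_\ell\le\sqrt{6m}\,\Delta^{-2}\rho_{\ell'}\qquad\text{if }s\le\ell<\ell'\le\min\{\ell^+,t\}\text{ and }\deg\phi_\ell=\deg\phi_{\ell'}. \tag{7}$$

Let $f=q_\ell\phi_{\ell'}/\phi_\ell$, which is monic of degree $k_\ell$. The polynomial $g=f\psi_\ell-\pi_\ell$ has degree less than $m$ and vanishes at the Ritz values of cycle $\ell$ below $x$. By (4), $\langle(x-z)g^2\rangle_\ell\le-\Delta\|g\|_\ell^2$. Since $|x-z|\le2$ on the spectrum,

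$$\langle(x-z)f^2\rangle_{\ell+1}=\langle(x-z)(\pi_\ell+g)^2\rangle_\ell\le2r_\ell^2+4r_\ell\|g\|_\ell-\Delta\|g\|_\ell^2\le6r_\ell^2/\Delta.$$

By (5), Lemma 1(d) applies to $f$ at every restart strictly between $\ell$ and $\ell'$. Moreover, $f$ vanishes at the Ritz values of cycle $\ell'$ above $x$. Using (4) in that cycle, we get

$$\Delta\|f\|_{\ell'}^2\le\langle(x-z)f^2\rangle_{\ell'}\le6r_\ell^2P_{\ell+1,\ell'}(x)^2/\Delta.$$

Lemma 1(a) gives $|\phi_\ell(x)|\le|\phi_{\ell'}(x)|$. Together with Lemma 1(c), this yields

$$|q_\ell(x)|\le|f(x)|\le\sqrt{6m}\,\Delta^{-2}\,r_\ell\,P_{\ell+1,\ell'}(x)\,|\pi_{\ell'}(x)|/r_{\ell'}.$$

Multiplication by $P_{s,\ell+1}(x)/r_\ell$ proves (7).

The range $s,\dots,t$ splits into at most $m+1$ intervals on which $\deg\phi_\ell$ is constant. Each is crossed by at most $J$ applications of (7), because passing from $\ell$ to $\ell^+$ increases $\operatorname{ord}\ell$, and $\operatorname{ord}\ell\le J-1$ for $\ell\le K$. Adjacent intervals are joined by (6). Hence $\rho_s\le M^{CmJ}\rho_t$. The lemma follows from $|\pi_s(x)|\ge\Delta^m$ and $|\pi_t(x)|\le2^m$. □

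Define $\widetilde P_{s,t}(c)=\prod_\mu(|c-\mu|+\eta)$, where $\mu$ runs over the shifts of restarts $s,\dots,t-1$. Shifts from different restarts are always counted separately. Let $L=C'mJ\log M$ with a sufficiently large absolute constant $C'$. We call $c$ an *anchor of cycle $t$* if

$$r_{t+1}\le e^L\,r_s\,\widetilde P_{s,t+1}(c)\qquad\text{for all }1\le s\le t. \tag{8}$$

**Lemma 3.** *Let $t\le K$. The points $0$ and $2$ are anchors of cycle $t$. There is also an anchor of cycle $t$ strictly between any two consecutive Ritz values of that cycle.*

*Proof.* For $c=2$, use $\widetilde P_{s,t+1}(2)\ge1$ and Lemma 1(b).

For $c=0$ we use the minimization property behind the conjugate gradient method. By orthogonality, $\pi_\ell/\pi_\ell(-\eta)$ minimizes $\langle f^2/(z+\eta)\rangle_\ell$ subject to $\deg f\le m$ and $f(-\eta)=1$. Call the minimum $H_\ell$. Testing with $q_\ell/q_\ell(-\eta)$ gives $H_{\ell+1}\le\psi_\ell(-\eta)^2H_\ell$. Since $2^{-2m-1}r_\ell^2\le H_\ell\le\eta^{-2m-1}r_\ell^2$ and $|P_{s,t+1}(-\eta)|=\widetilde P_{s,t+1}(0)$, we obtain (8).

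Now let $\theta<\theta'$ be consecutive zeros of $\pi_t$, and put $\Pi=\pi_t^2/((z-\theta)(z-\theta'))$. Orthogonality gives $\langle\Pi\rangle_t=0$. The polynomial $\pi_t^2-\Pi$ is at most $2$ on $(\theta,\theta')$ and is nonpositive on the rest of $[0,1]$. Hence

$$0<r_t^2\le2\sum_{\theta<\lambda_i<\theta'}c_i^2P_{1,t}(\lambda_i)^2.$$

On the other hand, $S=\sum_{\ell\le t}(\pi_\ell P_{1,\ell}/r_\ell)^2$ satisfies $\sum_ic_i^2S(\lambda_i)=t$. So some eigenvalue $c\in(\theta,\theta')$ has $P_{1,t}(c)\ne0$ and $r_t^2S(c)\le2tP_{1,t}(c)^2$. Keeping one term of $S$ and cancelling $P_{1,\ell+1}(c)$, we find

$$r_t\,|q_\ell(c)|\le\sqrt{2t}\;r_\ell\,|P_{\ell+1,t}(c)|\qquad(\ell<t). \tag{9}$$

Since $2M\Delta=\eta/2$, some $x\in[c+\eta/2,c+\eta]$ has distance at least $\Delta$ from all Ritz values of cycles $1,\dots,t$. Given $s\le t$, let $\ell$ be the first of the restarts $s,\dots,t-1$ that has a shift above $x$. Put $\ell=t$ if there is none. As $|x-\mu|\le|c-\mu|+\eta$, Lemma 2 gives

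$$r_\ell\le M^{CmJ}r_s\widetilde P_{s,\ell}(c).$$

If $\ell<t$, all zeros of $q_\ell$ exceed $x$, so $|q_\ell(c)|\ge(\eta/2)^m$. Also $\widetilde P_{\ell,\ell+1}(c)\ge\eta^m$. Thus (9) yields $r_t\le M^{Cm}r_\ell\widetilde P_{\ell,t}(c)$, which holds trivially if $\ell=t$. Finally, $r_{t+1}\le r_t\le\eta^{-m}r_t\widetilde P_{t,t+1}(c)$. These three bounds together give (8). □

For each cycle $t\le K$, choose one anchor between each pair of consecutive Ritz values. For a shift $\mu=\theta_j^{(i)}$ let $I_\mu=(\theta_{j+1}^{(i)},\theta_{j-1}^{(i)})$, with the convention $\theta_{m+1}^{(i)}=0$. Writing $I_\mu=(u,w)$, define

$$h_\mu(x)=\Big(\frac1{x-u}+\frac1{w-x}\Big)^{-1},\qquad e_\mu(x)=\log\Big(1+\frac{5h_\mu(x)}{2|x-\mu|}\Big)\qquad(x\in I_\mu),$$

and set $e_\mu=0$ outside $I_\mu$.

The next proof follows [3] in switching to ever closer reference points and averaging the two sides of $x$. Unlike Leja points, the shifts need not be usable as reference points. The terms $e_\mu$ account for this difference.

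**Lemma 4.** *Let $t\le K$. Let $E$ be a finite set containing $0$ and the Ritz values and chosen anchors of cycles $1,\dots,t$. Put $d(x)=\operatorname{dist}(x,E)$. Then, for $x\in(0,1)\setminus E$,*

$$\log\frac{r_{t+1}}{r_1}\le\sum_\mu\big(\log|x-\mu|+e_\mu(x)\big)+CL\log\frac2{d(x)}+M\log\Big(1+\frac{4\eta}{d(x)}\Big), \tag{10}$$

*where $\mu$ runs over the shifts of restarts $1,\dots,t$.*

*Proof.* For $a<x<b$ put $Z(a,b)=(x-\frac45(x-a),\ x+\frac45(b-x))$. Start from $(a,b)=(0,2)$ and go through $i=t,t-1,\dots,1$. At stage $i$, as long as $Z(a,b)$ contains a chosen anchor of cycle $i$, let that anchor replace whichever of $a,b$ lies on its side of $x$. Call the resulting pair $(a_i,b_i)$.

Then $Z_i=Z(a_i,b_i)$ contains at most one Ritz value of cycle $i$. Each replacement multiplies the distance to $x$ by at most $4/5$. So at most $C\log(2/d(x))$ points are used in all.

Write $x=\alpha_ia_i+\beta_ib_i$ with $\alpha_i+\beta_i=1$, and put $D_i(c)=\log(\widetilde P_{i,i+1}(c)\,r_i/r_{i+1})$. If $c$ occurs among the $a_i$, the indices with $a_i=c$ form an interval $[i_0,i_1]$, and $c$ is an anchor of cycle $i_1$. By (8), $\sum_{i=s}^{i_1}D_i(c)\ge-L$ for every $s\le i_1$. On this interval $b_i$ is nondecreasing, and hence so is $\alpha_i=(b_i-x)/(b_i-c)\in(0,1)$. Summation by parts gives $\sum_{i=i_0}^{i_1}\alpha_iD_i(c)\ge-L$. The same argument applies to the $b_i$. Therefore

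$$\sum_{i=1}^t\big(\alpha_iD_i(a_i)+\beta_iD_i(b_i)\big)\ge-CL\log\frac2{d(x)}.$$

There are at most $M$ shifts. It now suffices to prove, for each shift $\mu$ of restart $i$, that

$$\alpha_i\log(|a_i-\mu|+\eta)+\beta_i\log(|b_i-\mu|+\eta)\le\log|x-\mu|+e_\mu(x)+\log\Big(1+\frac{4\eta}{d(x)}\Big). \tag{11}$$

Suppose first that $\mu\notin Z_i$. For $c\in\{a_i,b_i\}$, the number $y_c=(c-x)/(x-\mu)$ is at least $-5/4$. Since $e^{-5/4}>1/4$, we have $|1+y_c|\le e^{y_c}$ and $1\le4e^{y_c}$. Thus

$$|c-\mu|+\eta\le|x-\mu|\,e^{y_c}\,(1+4\eta/d(x)).$$

As $\alpha_iy_{a_i}+\beta_iy_{b_i}=0$, (11) follows.

Suppose next that $\mu\in Z_i$. Then $Z_i$ contains neither $0$ nor another Ritz value of cycle $i$, so $x\in Z_i\subset I_\mu$. Consequently

$$\alpha_i(x-a_i)=\beta_i(b_i-x)=\Big(\frac1{x-a_i}+\frac1{b_i-x}\Big)^{-1}\le\frac54h_\mu(x).$$

By concavity of the logarithm and the triangle inequality, the left side of (11) is at most $\log(|x-\mu|+\frac52h_\mu(x)+\eta)$. This again implies (11). □

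## 5 Decay of the residual

In this section we average (10) over $x$. The measure is chosen so that each shift produces the desired decay and a small surplus. The schedule then lets the surplus of later shifts cancel the terms $e_\mu$ of earlier ones.

Let $0<\xi<\lambda\le1$, and set

$$\gamma=\frac{\lambda-\xi}\lambda,\qquad M=\frac{m2^J}{\min\{\xi,\lambda-\xi\}},\qquad\sigma=\frac12+\frac1\pi\arctan\frac2p. \tag{12}$$

Note that $M\ge4mK$, $\frac12<\sigma<0.86$ and $\cot\pi\sigma=-2/p$. Let $\nu$ be the measure on $(0,\xi)$ with density

$$\nu'(x)=\frac{\sin\pi\sigma}\pi\Big(\frac{\lambda-\xi}{\xi-x}\Big)^{\sigma}\Big(\frac\lambda x\Big)^{1-\sigma}\frac1{\lambda-x},$$

and put $F(x)=\nu((0,x))$. For $\sigma=1/2$, this would be the harmonic measure of $[0,\xi]$ seen from $\lambda$.

**Lemma 5.** *The measure $\nu$ has total mass one and the following properties.*

*(a) For $0\le\mu\le\xi$,*

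$$\int\log|x-\mu|\,d\nu(x)=\log(\lambda-\mu)-B_\sigma(\gamma)-\frac{2\pi}pF(\mu).$$

*(b) If $\mu$ is a shift with $I_\mu\subset(0,\xi)$, then $\int e_\mu\,d\nu\le3\nu(I_\mu)$.*

*(c) If $E\subset[0,1]$ has at most $M$ points, including $0$ and $\xi$, then $\int\operatorname{dist}(x,E)^{-1/10}d\nu(x)\le M^5$.*

*Proof.* The function $G(z)=(\lambda/z)\,(\gamma z/(z-\xi))^\sigma$, with the principal power, is analytic off $[0,\xi]$ and vanishes at infinity. On $(0,\xi)$ its boundary values are

$$G(x\pm\mathrm i0)=e^{\mp\mathrm i\pi\sigma}\frac{\pi}{\sin\pi\sigma}(\lambda-x)\nu'(x).$$

Cauchy's formula gives $G(z)=\int(\lambda-x)(z-x)^{-1}d\nu(x)$. At $z=\lambda$ this shows that $\nu$ has mass $G(\lambda)=1$. It follows that

$$\int\frac{d\nu(x)}{z-x}-\frac1{z-\lambda}=\frac{G(z)}{\lambda-z}.$$

Thus $\int\log|x-\mu|\,d\nu-\log(\lambda-\mu)$ is the real part of the integral of $G(z)/(\lambda-z)$ from $-\infty$ to $\mu$, taken along the upper side of the real axis. The substitution $u=\gamma z/(z-\xi)$ turns $G\,dz/(\lambda-z)$ into $u^{\sigma-1}du/(1-u)$. So the part from $-\infty$ to $0$ equals $-B_\sigma(\gamma)$. The part from $0$ to $\mu$ has real part $\pi\cot(\pi\sigma)F(\mu)$. This proves (a).

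For (b), write $I_\mu=(u,w)$ and $h=h_\mu$. Use the coordinate $y=\log((x-u)/(w-x))$, which ranges over $\mathbb R$ and satisfies $dx=h\,dy$. On $I_\mu$ we have

$$\frac d{dx}\log h=\frac1{x-u}-\frac1{w-x},\qquad-\frac1{x-u}\le\frac d{dx}\log\nu'\le\frac2{w-x}.$$

Hence $\log h$ and $\log(h\nu')$ are 1-Lipschitz functions of $y$. Integration in $y$ gives

$$|x-\mu|\ge h(x)\big(1-e^{-|y-y(\mu)|}\big),\qquad\nu(I_\mu)\ge2h(x)\nu'(x).$$

The first inequality shows that $e_\mu\le\log\frac72-\log(1-e^{-|y-y(\mu)|})$. The second bounds the density of $\nu$ with respect to $dy$. Therefore

$$\int e_\mu\,d\nu\le\nu(I_\mu)\Big(\log\frac72-\frac12\int_{\mathbb R}\log(1-e^{-|y|})\,dy\Big)=\nu(I_\mu)\Big(\log\frac72+\frac{\pi^2}6\Big)\le3\nu(I_\mu).$$

For (c), note that $\lambda-x\ge1/M$ and that one of $x$, $\xi-x$ is at least $1/(2M)$. Thus $\nu'(x)\le M^2\operatorname{dist}(x,E)^{-0.86}$. The integral is at most $M^3\int_{-1}^1|x|^{-0.96}dx=50M^3\le M^5$. □

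**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Suppose that all shifts of restarts $1,\dots,\ell-1$ are at most $\xi$. Then, with the notation (12) and $\Lambda=C_0mJ\log^2M$,*

$$r_\ell\le(\lambda-\xi)^mP_{1,\ell}(\lambda)\exp\Big(\Lambda-\big(B_\sigma(\gamma)-2^{-J}\Lambda\big)\tau_\ell\Big). \tag{13}$$

*Proof.* First let $1\le t\le\min\{K,\ell-1\}$. Let $E$ consist of $0$, $\xi$, and the Ritz values and chosen anchors of cycles $1,\dots,t$. It has at most $2mK+2\le M$ points. Lemma 5(c), Jensen's inequality and $\log(1+y)\le10y^{1/10}$ give

$$\int\log\frac2{d(x)}\,d\nu\le C\log M,\qquad\int M\log\Big(1+\frac{4\eta}{d(x)}\Big)d\nu\le10M^6(4\eta)^{1/10}\le C.$$

Integrating (10) and using Lemma 5(a), we obtain

$$\log\frac{r_{t+1}}{r_1P_{1,t+1}(\lambda)}\le-B_\sigma(\gamma)\deg P_{1,t+1}+\sum_\mu\int e_\mu\,d\nu-\frac{2\pi}p\sum_\mu F(\mu)+CL\log M. \tag{14}$$

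Consider a restart $i$ with $i^+\le t$. By (5), the $p$ Ritz values

$$\mathcal S_i=\{\theta_j^{(i^+)}:\ k_i-p<j\le k_i\}$$

are shifts of restart $i^+$. By (5) and Lemma 1(a), each of them is at least $\theta_{k_i}^{(i)}$. In particular, $\theta_{k_i}^{(i)}\le\xi$. The intervals $I_\mu$ of restart $i$ lie in $(0,\theta_{k_i}^{(i)})$ and cover no point more than twice. So Lemma 5(b) gives

$$\sum_{\mu\text{ of restart }i}\int e_\mu\,d\nu\le6F(\theta_{k_i}^{(i)})\le\frac6p\sum_{\mu\in\mathcal S_i}F(\mu).$$

No shift belongs to two of the families $\mathcal S_i$. Indeed, the index $j$ determines $k_i$ and hence $\operatorname{ord}i$, and then $i^+$ determines $i$. Since $6<2\pi$, all these contributions to (14) are cancelled by the sum involving $F$.

The other restarts satisfy $i\le t<i^+$. There is at most one for each value of $\operatorname{ord}i$, so there are at most $J$. For each of them $\sum_\mu e_\mu(x)\le2\log(2/d(x))$, because $h_\mu\le1/4$. Together they contribute at most $CJ\log M$. We conclude that

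$$r_{t+1}\le r_1P_{1,t+1}(\lambda)\exp\big(CmJ\log^2M-B_\sigma(\gamma)\deg P_{1,t+1}\big).$$

This inequality holds for an arbitrary starting vector and is unaffected by its scaling. Since the schedule has period $K$, it applies to every period, including an incomplete last one. Restarts $1,\dots,\ell-1$ meet at most $1+\tau_\ell/K$ periods. Using $r_1\le1$, we get

$$r_\ell\le P_{1,\ell}(\lambda)\exp\big(CmJ(1+2^{1-J}\tau_\ell)\log^2M-B_\sigma(\gamma)(\tau_\ell-m)\big).$$

Finally, $B_\sigma(\gamma)\le B_{1/2}(\gamma)\le\log(4/\xi)\le\log M$ and $\lambda-\xi\ge1/M$. Hence (13) holds for a large enough $C_0$. □

## 6 Global convergence rate of the restarted Lanczos method

We can now prove the main theorem. For $j\le k$ define

$$\gamma_j=\frac{\lambda_j-\lambda_{k+1}}{\lambda_j-\lambda_n},\qquad g_j=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_1-\lambda_n},\qquad\kappa_j=\frac{\lambda_1-\lambda_n}{\min\{\lambda_j-\lambda_{k+1},\ \lambda_{k+1}-\lambda_n\}}.$$

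**Theorem 3.** *In Algorithm 1, let $p,J\ge1$ be arbitrary, and put*

$$\sigma=\frac12+\frac1\pi\arctan\frac2p,\qquad\Lambda_j=C_0mJ\log^2(m2^J\kappa_j),\qquad R_j=B_\sigma(\gamma_j)-2^{-J}\Lambda_j.$$

*If $j\le k$ and $c_j\ne0$, then in every cycle $\ell$*

$$\sin\angle(x_j,\mathcal U^{(\ell)})\le\varepsilon_j^{(\ell)}:=\frac{(8/g_j)^k\,e^{\Lambda_j}}{|c_j|}\,e^{-R_j\tau_\ell}. \tag{15}$$

*If $c_1,\dots,c_k\ne0$, then also*

$$0\le\lambda_j-\theta_j^{(\ell)}\le(\lambda_j-\lambda_n)\sum_{i\le j}\big(\varepsilon_i^{(\ell)}\big)^2\qquad(j\le k), \tag{16}$$

*and the limits (3) hold unless the algorithm stops with the exact eigenpairs.*

*Proof.* Let $q=\prod_{i\le k}(z-\theta_i^{(\ell)})$ and $\widehat v=\prod_{i>k}(A-\theta_i^{(\ell)}I)v^{(\ell)}$. By (2) and interlacing,

$$\mathcal U^{(\ell)}=\mathcal K^k(A,\widehat v),\qquad\|q(A)\widehat v\|=r_\ell,\qquad|x_j^{\mathrm T}\widehat v|\ge|c_j|(\lambda_j-\lambda_{k+1})^mP_{1,\ell}(\lambda_j).$$

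On the circle $|\zeta-\lambda_j|=\varrho$ we have $|q(\zeta)|\ge\prod_{i\le k}\big|\varrho-|\theta_i^{(\ell)}-\lambda_j|\big|$. By Chebyshev's theorem, a monic polynomial of degree $k$ reaches the modulus $2(g_j/8)^k$ on $[0,g_j/2]$. We may thus choose $\varrho\in(0,g_j/2]$ so that $|q|\ge(g_j/8)^k$ on the circle. There $\|(\zeta I-A)^{-1}\|=1/\varrho$, and

$$(\zeta I-A)^{-1}\widehat v-q(\zeta)^{-1}(\zeta I-A)^{-1}q(A)\widehat v$$

is a polynomial in $A$ of degree less than $k$, applied to $\widehat v$. Integrate around the circle and divide by $2\pi\mathrm i$. The first term gives $(x_j^{\mathrm T}\widehat v)x_j$. Hence

$$|x_j^{\mathrm T}\widehat v|\,\sin\angle(x_j,\mathcal U^{(\ell)})\le(8/g_j)^kr_\ell.$$

Lemma 6 with $\xi=\lambda_{k+1}$ and $\lambda=\lambda_j$ now yields (15).

For (16), let $U$ be an orthonormal basis of $\mathcal U^{(\ell)}$. We have $A-\lambda_nI\succeq(\lambda_j-\lambda_n)X_jX_j^{\mathrm T}$. The $j$th largest eigenvalue of $U^{\mathrm T}X_jX_j^{\mathrm T}U$ is the smallest eigenvalue of $I-X_j^{\mathrm T}(I-UU^{\mathrm T})X_j$. This is at least $1-\sum_{i\le j}\sin^2\angle(x_i,\mathcal U^{(\ell)})$, which gives the upper bound. The lower bound is interlacing.

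It remains to show (3). Put $c_i^{(\ell)}=c_iP_{1,\ell}(\lambda_i)$. Since all shifts lie in $[0,\lambda_{k+1}]$,

$$P_{1,\ell}(x)/P_{1,\ell}(x')\le(x/x')^{\ell-1}\to0\qquad(\lambda_{k+1}<x<x'). \tag{17}$$

Take $f=\prod_{i<k}(z-\lambda_i)$ and $x\in(\lambda_{k+1},\lambda_k)$. Repeated use of Lemma 1(d) gives $\langle(x-z)f^2\rangle_\ell\le P_{1,\ell}(x)^2\langle(x-z)f^2\rangle_1$. Dividing by $(c_k^{(\ell)})^2$ and using (17), we find

$$\limsup_{\ell\to\infty}\sum_{i>k}(x-\lambda_i)f(\lambda_i)^2\big(c_i^{(\ell)}/c_k^{(\ell)}\big)^2\le(\lambda_k-x)f(\lambda_k)^2.$$

Letting $x\uparrow\lambda_k$ shows that $c_i^{(\ell)}/c_k^{(\ell)}\to0$ for $i>k$. Together with (17), this gives $c_i^{(\ell)}/c_j^{(\ell)}\to0$ whenever $j\le k$ and $i>j$.

We conclude as in [1]. For each $j\le k$, the direction of $\prod_{i<j}(A-\lambda_iI)v^{(\ell)}$ tends to that of $x_j$. So $\mathcal K^j(A,v^{(\ell)})$ tends to $\operatorname{span}\{x_1,\dots,x_j\}$, which implies (3). □

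The bound (15) is informative when $R_j>0$. The next corollary shows that a logarithmic $J$ is enough for this.

**Corollary 1.** *There is an absolute constant $C_1$ with the following property. Let $j\le k$, $0<\delta<1$ and $J\ge C_1\log(kp\kappa_j/\delta)$.*

*(a) We have $R_j\ge\gamma_j^\sigma$, where $\sigma\le\min\{0.86,\ \frac12+\frac2{\pi p}\}$.*

*(b) If moreover $p\ge2(2+\log(1/\gamma_j))/\delta$, then $R_j\ge(1-\delta)B_{1/2}(\gamma_j)$. Thus, if $c_j\ne0$,*

$$\sin\angle(x_j,\mathcal U^{(\ell)})\le\frac{(8/g_j)^ke^{\Lambda_j}}{|c_j|}\left(\frac{1-\sqrt{\gamma_j}}{1+\sqrt{\gamma_j}}\right)^{(1-\delta)\tau_\ell}. \tag{18}$$

*Proof.* We have $\kappa_j\ge2$, $\gamma_j\ge1/\kappa_j$ and $\Lambda_j\le C(kp\kappa_j)^2J^4$. For a large enough $C_1$ it follows that $2^{-J}\Lambda_j\le\delta\gamma_j/10$. Part (a) then follows from $B_\sigma(\gamma_j)\ge\gamma_j^\sigma/\sigma\ge1.1\gamma_j^\sigma$.

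For (b), compare the series (1) term by term and use $\sigma-\frac12\le1/p$. This gives

$$\frac{B_\sigma(\gamma_j)}{B_{1/2}(\gamma_j)}\ge\frac{\gamma_j^{\sigma-1/2}}{2\sigma}\ge\exp\Big(-\frac{2+\log(1/\gamma_j)}p\Big)\ge1-\frac\delta2.$$

Since $\gamma_j\le B_{1/2}(\gamma_j)$, the claim follows. □

With $p=1$ and $\delta=1/2$, part (a) needs only $m=k+O(\log(k\kappa_j))$. With the smallest $p$ and $J$ allowed in part (b),

$$m=k+O\big(\delta^{-1}\log^2(k\kappa_j/\delta)\big),\qquad\Lambda_j=O\big(m\log^3(k\kappa_j/\delta)\big).$$

Parameters that are admissible for $j=k$ are admissible for all $j\le k$. Choosing them requires only an upper bound on $\log\kappa_k$.

**Remark 2.** The exponent in (18) is optimal up to the factor $1-\delta$, even without restarts. We recall the classical example, with $k=1$ and given $\gamma$ and $\tau$. Take $\lambda_1=(1+\gamma)/(1-\gamma)=\cosh B_{1/2}(\gamma)$, and let the other eigenvalues be $\cos(i\pi/\tau)$ for $0\le i\le\tau$. Put $c_1^2=1/2$. Give the eigenvalues $\pm1$ the squared coefficient $1/(4\tau)$, and the remaining ones $1/(2\tau)$. Then $\gamma_1=\gamma$, and $c_1,g_1,\kappa_1$ do not depend on $\tau$.

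Let $f$ have degree less than $\tau$ and Chebyshev coefficients $a_i$. Discrete orthogonality gives $\sum_{i>1}c_i^2f(\lambda_i)^2\ge\frac14\sum a_i^2$. The Cauchy-Schwarz inequality gives $f(\lambda_1)^2\le\tau e^{2\tau B_{1/2}(\gamma)}\sum a_i^2$. Hence

$$\tan\angle(x_1,\mathcal K^\tau(A,v))\ge(2\tau)^{-1/2}e^{-\tau B_{1/2}(\gamma)}.$$

Since $\mathcal U^{(\ell)}\subset\mathcal K^{\tau_\ell}(A,v)$, no bound that is uniform in the order of $A$ can have a larger exponent. ■

## 7 Global convergence rate without a gap

Lemma 6 requires a bound on the shifts but no gap in the spectrum. This leads to the following estimate for the largest eigenvalue.

**Theorem 4.** *Let $c_1\ne0$, $0<\varepsilon\le1/2$ and $0<\delta<1$. In Algorithm 1, suppose that $p\ge2(2+\log(1/\varepsilon))/\delta$ and $J\ge C_1\log(kp/(\delta\varepsilon))$. Then $\lambda_1-\theta_1^{(\ell)}<\varepsilon(\lambda_1-\lambda_n)$ whenever*

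$$\tau_\ell>\frac{\log(1/|c_1|)+\Lambda}{2(1-\delta)\sqrt\varepsilon},\qquad\Lambda=C_0mJ\log^2(m2^J/\varepsilon). \tag{19}$$

*Proof.* Suppose that $\theta_1^{(\ell)}\le1-\varepsilon$. By Lemma 1(a), all Ritz values of cycles $1,\dots,\ell$ are at most $1-\varepsilon$. Hence $r_\ell\ge|c_1|\varepsilon^mP_{1,\ell}(1)$, and Lemma 6 applies with $\lambda=1$ and $\xi=1-\varepsilon$.

The proof of Corollary 1, with $\varepsilon$ and $1/\varepsilon$ in place of $\gamma_j$ and $\kappa_j$, shows that $B_\sigma(\varepsilon)-2^{-J}\Lambda\ge2(1-\delta)\sqrt\varepsilon$. Thus $|c_1|\le\exp(\Lambda-2(1-\delta)\sqrt\varepsilon\,\tau_\ell)$, which contradicts (19). □

If $v$ is uniformly distributed on the unit sphere, then $\log(1/|c_1|)\le\frac12\log N+O(1)$ with any fixed probability less than one. The part of (19) that depends on $N$ is then $\log N/(4(1-\delta)\sqrt\varepsilon)$. Up to the factor $1-\delta$, this is the leading term in the bound of Kuczyński and Woźniakowski [10] for the unrestarted method. Here it is reached with a basis whose size is independent of $N$.
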